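# A Square-Root Law for Dropping Tools That Do Not Pay for Themselves

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker starts with a set of costly tools whose gross benefit is non-decreasing and submodular. She evaluates each tool against its own cost and permanently drops those that fail. How much must she lose, however the accounts are kept? If the optimal bundle costs at most a small fraction $\kappa$ of its gross benefit, the least worst-case loss is of order $\sqrt\kappa$ times that benefit. For $\kappa\le 1/4$, with $\kappa$ known and randomization allowed, the factor lies between $\frac12\sqrt\kappa-\frac32\kappa$ and $\sqrt\kappa$. The lower bound allows unlimited computation and applies to all descending clock auctions. A deterministic heuristic attains $\sqrt{8\kappa}$ without knowing $\kappa$, and it only drops tools whose incremental contribution is below their cost.

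**Keywords:** Heuristics, cost accounting, submodularity, clock auctions

**JEL Classification Numbers:** C61, D44, D81, D83

## 1 Introduction

### 1.1 Overview

Organizations often decide what to keep by asking whether each employee, product or facility pays for itself. When these substitute for one another, the answer depends on how joint benefits are attributed and on the order of the reviews.

Francetich (2014) studies this practice in a model of repeated choice of a bundle of "tools." His decision maker carries every tool for a probation period and then trims her bundle. *Bundle-based* heuristics compare all sub-bundles. *Tool-based* heuristics credit each tool with its total or its incremental contribution and compare the credit with the tool's cost. His examples show that both credits can mislead, even with accurate data. Is the fault in these two ways of keeping accounts, or in tool-by-tool evaluation itself?

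I answer this question for all rules that score each tool on the basis of its own cost and never take a dropped tool back. Scores may use the value data and the history of dismissals in any way. Write $f(a)$ for the expected gross benefit of bundle $a$, assumed non-decreasing and submodular, and $c(a)$ for its cost. Let $a^*$ maximize $f-c$. For small cost shares $c(a^*)/f(a^*)$, the worst-case loss of the best such rule is of order
$$\sqrt{f(a^*)\,c(a^*)},$$
the geometric mean of what the optimal bundle earns and what it costs.

This has two implications. First, the usual accounts can be greatly improved. Total contributions, incremental contributions and Shapley values can each forfeit the entire profit, however small the cost share (Proposition 1). Yet the incremental-contribution test works well if failing tools are dropped in a suitable order. I give a deterministic, parameter-free order under which the loss never exceeds $\sqrt{8f(a^*)c(a^*)}$ (Proposition 2).

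Second, no accounting system removes the square root. Let $L(\kappa)$ be the least worst-case expected loss, as a fraction of $f(a^*)$, when the cost share is known to be at most $\kappa\le1/4$. Propositions 4 and 6 give
$$\tfrac12\sqrt\kappa-\tfrac32\kappa\;\le\;L(\kappa)\;\le\;\sqrt\kappa .$$
For instance, let the ideal staff of a firm cost at most 1% of the revenue it brings in. Every tool-based review can then lose about 3.5% of that revenue or more, which is over three times the ideal wage bill.

### 1.2 Related literature

The model is from Francetich (2014); see also Francetich and Kreps (2020). The rules I call tool-based are the deferred-acceptance algorithms of Milgrom and Segal (2020), with randomization allowed. They include descending clock auctions, in which a seller who refuses a price leaves for good. Dütting et al. (2017) and Feldman et al. (2022) study the welfare of such auctions under feasibility constraints. Balkanski et al. (2022) and Cui et al. (2026) study procurement under a budget.

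The closest work is Deng et al. (2024). They give a descending auction with profit at least $\frac12f(a^*)-c(a^*)$, up to the price increment. It builds on the rule of Nikolakaki et al. (2021), which retains a tool if its cost is at most half of its contribution to the tools already retained. Replacing one half by $\theta$ gives the known guarantee $(1-\theta)(f(a^*)-c(a^*)/\theta)$; see Deng et al. (2024, Section 4.1). Thus a loss of at most $2\sqrt\kappa$ is already available if $\theta$ is tuned to $\kappa$. Proposition 4 halves this constant. Proposition 2 obtains the rate for all $\kappa$ at once, which no fixed $\theta$ does.

Rules that can select the most attractive tools first do much better. Forward greedy selection loses a fraction of order $\kappa\ln(1/\kappa)$ (Jin et al., 2021), which matches the limit for polynomial-time algorithms (Bodek and Feldman, 2022). I know of no earlier square-root lower bound for descending auctions with this objective, deterministic or randomized.

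Several ingredients are borrowed. Geometrically spaced thresholds come from streaming algorithms (Badanidiyuru et al., 2014; Kazemi et al., 2021). Growing disjoint candidate sets appears in Amanatidis et al. (2019) and Balkanski et al. (2022). Weighting benefits by a factor that rises over time is due to Feldman (2021) and Harshaw et al. (2019). The function in the main lower bound hides special sets in a symmetric submodular function, in the spirit of Feige et al. (2011) and Balcan and Harvey (2011). The sets come from the secret-sharing scheme of Shamir (1979).

### 1.3 Outline of the paper

Section 2 defines tool-based rules and their loss. Section 3 describes the heuristics. Section 4 states their guarantees, and Section 5 the lower bounds. Section 6 lists what remains open. Proofs are collected in the Appendix.

## 2 Problem Formulation

There is a set $X$ of $n$ tools. Carrying tool $x$ costs $c_x>0$ per period, and $c(a):=\sum_{x\in a}c_x$. Value profiles $v=(v_x)_{x\in X}$ are non-negative, take finitely many values, and are i.i.d. over time. A decision maker who carries $a\subseteq X$ observes the values of its members and earns $W(\nu(a,v))$. Here $\nu(a,v)$ sets the coordinates outside $a$ to zero, and $W$ is non-decreasing and submodular with $W(0)=0$. The case $W=\max$ is called *total perfect substitution*. Define
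$$f(a):=E[W(\nu(a,v))],\qquad r(a):=f(a)-c(a),\qquad f(x\mid a):=f(a\cup\{x\})-f(a).$$

The function $f$ is non-decreasing and submodular, with $f(\emptyset)=0$. Thus $f(x\mid a)$ is non-increasing in $a$, and for all bundles $a,b$,
$$f(b)\le f(a)+\sum_{x\in b\setminus a}f(x\mid a).\tag{1}$$
Every such $f$ arises in the model: let all values equal 1 and put $W(v)=f(\{x:v_x=1\})$ on $\{0,1\}^X$.

The *incremental contribution* of $x\in a$ is $f(x\mid a\setminus\{x\})$. A bundle is *internally stable* if none of its subsets has a higher $r$. An *optimal* bundle $a^*$ maximizes $r$; ties are allowed.

To separate accounting errors from sampling errors, I assume that the data are accurate, so that $f$ is known. Proposition 3 returns to finite samples.

**Definition 1.** *A **tool-based rule** starts from $X$ and takes finitely many steps. In each step, it assigns to every remaining tool $x$ a non-decreasing deficit function $d_x$. If some $d_x(c_x)$ is positive, the tool with the largest deficit is dropped and its cost is recorded, with ties broken by a fixed order. The deficit functions and the decision to stop may depend on $W$, the value data, random draws and the record of earlier steps, but not otherwise on costs. The tools that remain form the outcome $\hat a$.*

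The incremental-contribution heuristic is the case $d_x(y)=y-f(x\mid a\setminus\{x\})$, where $a$ is the current bundle. The total-contribution and augmented-incremental-contribution heuristics of Francetich (2014) are also tool-based. So is any sequence of price offers: offering $p$ to $x$ amounts to setting $d_x(y)=y-p$ and all other deficits to zero.

**Definition 2.** *The **worst-case loss** of a rule at cost share $\kappa$ is the supremum of*
$$\frac{r(a^*)-E[r(\hat a)]}{f(a^*)}$$
*over all problems and optimal bundles with $0<c(a^*)\le\kappa f(a^*)$. Its infimum over tool-based rules, which may depend on $\kappa$, is denoted by $L(\kappa)$.*

With accurate data, the simple bundle-based heuristic, which picks the best sub-bundle, loses nothing. Hence $L(\kappa)$ measures the gap between the two families of heuristics.

## 3 Some Heuristics

### Accounts based on head counts

Consider total perfect substitution with values in $\{0,1\}$. A *head-count rule* is given by a function $h:\{1,2,\dots\}\to[0,1]$ with $h(1)=1$. When exactly $k$ carried tools have value 1, each of them is credited $h(k)$, and the others get nothing. Tools whose expected credit is below their cost are dropped, either all together or largest deficit first. This is repeated until no such tool is left.

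Incremental contributions correspond to $h(k)=0$ for $k\ge2$. Shapley values, and total contributions with ties split evenly, correspond to $h(k)=1/k$.

**Proposition 1.** *For every head-count rule and every $\kappa\in(0,1)$, there is a problem with $0<c(a^*)\le\kappa f(a^*)$ in which $r(\hat a)\le0$.*

### Accounts based on tiers

If the current bundle $a$ contains $a^*$, then every $x\in a\setminus a^*$ satisfies $f(x\mid a\setminus\{x\})\le f(x\mid a^*)\le c_x$. Apart from ties, then, some order of dropping tools that fail the incremental-contribution test leads to $a^*$. The difficulty is to protect good tools while their substitutes are still present.

The next heuristic shelters tools in *tiers*. Tier $j$ credits a newcomer with the fraction $3^{-j}$ of what it adds to that tier.

**Tiered-contribution heuristic.** *Start with $S_0=X$ and with empty tiers $S_1,S_2,\dots$ In round $m=1,2,\dots$, take the tools out of $S_{m-1}$ one at a time, in a fixed order. For each such $x$, with $a$ the set of tools not yet dropped, compute*
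$$I:=f(x\mid a\setminus\{x\}),\qquad U:=\max_{j\ge m}\,3^{-j}f(x\mid S_j).$$

1. *If $c_x>\max\{I,U\}$, drop $x$.*
2. *Otherwise, if $I\ge U$, confirm $x$. It is not reviewed again.*
3. *Otherwise, place $x$ in the first tier that attains $U$.*

*Stop when every remaining tool is confirmed.*

The maximum is over finitely many relevant terms, since only the first empty tier matters among the empty ones.

A firm following this heuristic keeps several separate teams on increasingly tight pay scales. It repeatedly dissolves the most generous team and offers each member the best place available on the others. It never dismisses an expert who covers her wage with what she adds to the whole staff.

### Accounts based on seniority

When a bound on the cost share is known, one review per tool suffices.

**Random-seniority heuristic.** *Fix $s\in(0,1/2]$ and let*
$$\theta(t):=\begin{cases}\dfrac{s}{2(1-t)}&0\le t\le 1/2,\\[2mm] 2st&1/2\le t\le1.\end{cases}$$
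*Draw independent uniform dates $t_x\in[0,1]$ and review the tools in order of date. With $S$ the set of tools already reviewed and retained, retain $x$ if and only if $c_x\le\theta(t_x)f(x\mid S)$.*

Both new heuristics use costs only through the acceptance or refusal of a price. They are therefore tool-based, and can be run when costs are private information.

## 4 Evaluating Heuristics: Guarantees

**Proposition 2.** *The tiered-contribution heuristic only drops tools whose current incremental contribution is below their cost, and its outcome $\hat a$ is internally stable. For every bundle $b$ and every $\theta\in\{1/3,1/9,1/27,\dots\}$,*
$$r(\hat a)\ge\left(1-\tfrac32\theta\right)\left(f(b)-\frac{c(b)}{\theta}\right).\tag{2}$$
*Moreover, for every bundle $b$,*
$$r(b)-r(\hat a)\le\sqrt{8f(b)c(b)}.\tag{3}$$
*The heuristic takes at most $1+\log_3\max\{1,\max_x f(\{x\})/c_x\}$ rounds, each with $O(n^2)$ evaluations of $f$.*

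Round $m$ secures (2) for $\theta=3^{-m}$. The decision maker does not know which round is best. She does not need to, because every later dismissal raises her profit.

Now return to the dynamic problem. The decision maker carries $X_0=X$ until date $T_1$. At each of the dates $T_1<T_2<\cdots$, she applies the heuristic afresh to her current bundle, using sample averages in place of $f$. The resulting bundles $X_1\supseteq X_2\supseteq\cdots$ settle on a limit $X_\infty$.

**Proposition 3.** *Under repeated use of the tiered-contribution heuristic, $X_\infty$ is almost surely internally stable, so the no-better-subsets criterion of Francetich (2014) holds. In any fixed problem, the probability that $r(a^*)-r(X_\infty)\le\sqrt{8f(a^*)c(a^*)}$ tends to 1 as $T_1\to\infty$.*

Tuning and randomization improve the constant.

**Proposition 4.** *Under the random-seniority heuristic, for every bundle $b$,*
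$$r(b)-E[r(\hat a)]\le\frac s2 f(b)+\frac{c(b)}{2s}.$$
*Taking $s=\sqrt\kappa$ gives $L(\kappa)\le\sqrt\kappa$ for $\kappa\le1/4$.*

## 5 Evaluating Heuristics: Limits

The following example shows where the square root comes from.

**Example 1.** A client is a uniformly drawn cell of a $q\times q$ grid. There is one expert for each row and one for each column, and the client pays $q$ if either of her two experts is on staff. All columns cost $\gamma$. A fraction $\gamma$ of the rows also cost $\gamma$, and the other rows are nearly free.

Hiring the rows earns $q$ and costs about $\gamma^2q$. To distinguish this situation from its mirror image, a tool-based rule must test some experts, and it loses the dear ones that it tests. If it loses all the dear rows, it forgoes $\gamma q$ in revenue. Recovering this revenue takes all the columns, which also cost $\gamma q$.

**Proposition 5.** *For $\kappa\in(0,1)$, every deterministic tool-based rule has worst-case loss at least $\sqrt\kappa-\frac54\kappa$, even under total perfect substitution.*

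A randomized rule escapes Example 1 by testing a small sample of experts. To defeat sampling, I use many complete teams, arranged so that the cheap team cannot be recognized until half of its members have been tested. By then, about half of its dear members are gone.

**Proposition 6.** *For $\kappa\in(0,1)$, $L(\kappa)\ge\frac12\sqrt\kappa-\frac32\kappa$.*

The problems behind Proposition 6 use a general submodular $W$ and deterministic values. A longer probation period is therefore of no help.

Francetich (2014) suggests that a good heuristic should sometimes bring discarded tools back. Unlimited recall removes the loss, since a rule can drop everything, record all costs and recall $a^*$. Bounded recall does not: the bounds in Propositions 5 and 6 still hold if the rule may, on stopping, take back up to $R$ tools, for any $R$ fixed independently of the problem.

## 6 Remaining Work and Conclusion

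The loss from tool-by-tool evaluation is of order $\sqrt\kappa$, and a suitably ordered incremental-contribution test attains this order. The results concern the bundle eventually chosen and leave out the cost of probation. They are informative when the cost share is small.

Two questions remain open. First, I have determined the leading constant of $L(\kappa)$ only within a factor of two. Second, under total perfect substitution I have proved the lower bound only for deterministic rules. I do not know whether randomization improves the order of the loss in that case.

## Appendix

**Proof of Proposition 1.** Suppose that $h_0:=\inf_kh(k)>0$. Take $n$ tools that always have value 1, each with cost $\min\{h_0,\kappa\}$. A single tool is optimal. No tool is dropped, so $r(\hat a)\le0$ for large $n$.

Suppose that $h_0=0$. Choose an integer $m\ge3/\kappa$, and $k\ge1$ with $h(k+1)<1/m$. There are $m$ common cases and $mk$ private cases, all with the same probability $w$. A tool has value 1 in the cases it serves and 0 otherwise. Tool $x_0$ serves all the common cases. Each common case is also served by $k$ small tools of its own, and each small tool serves one private case of its own. Every tool costs $3w$.

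A small tool has gross benefit $2w$, which is below its cost. Hence $a^*=\{x_0\}$, with cost share $3/m\le\kappa$. Initially, $x_0$ has credit $mwh(k+1)<w$, while each small tool has credit at least $w$. Thus $x_0$ is dropped at once, and every bundle of small tools has $r\le0$. □

**Lemma 1.** *If $u\subseteq a$ and $c_x\le f(x\mid a\setminus\{x\})$ for all $x\in a\setminus u$, then $r(a)\ge r(u)$.*

*Proof.* Add the tools of $a\setminus u$ to $u$ one at a time. By submodularity, adding $x$ raises $f$ by at least $f(x\mid a\setminus\{x\})\ge c_x$. □

**Proof of Proposition 2.** A tool enters a tier in round $m$ only if $c_x\le3^{-m}f(\{x\})$, and tier $j$ admits $x$ only if $c_x\le 3^{-j}f(\{x\})$. Once $3^m>\max_x f(\{x\})/c_x$, all tiers are therefore empty at the end of round $m$. This bounds the number of rounds. Each round has at most $n$ reviews, and each review involves at most $n+1$ tiers.

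A dropped tool has $c_x>I$, so each dismissal raises $r$. A confirmed tool has $c_x\le I$, and its incremental contribution cannot fall afterwards. By Lemma 1, $\hat a$ is internally stable. In particular, $r(\hat a)\ge0$.

Fix $m\ge1$ and put $\theta=3^{-m}$. If the heuristic stops before round $m$, regard the later rounds as empty. Let $a$ and $S_m,S_{m+1},\dots$ be the bundle and the tiers at the end of round $m$. No tool has ever left these tiers, and every other tool in $a$ is confirmed.

When $x$ entered tier $j$, its cost was at most $3^{-j}$ times what it added to that tier. Summing over entries gives
$$c(S_j)\le3^{-j}f(S_j)\qquad(j\ge m).\tag{4}$$
When a tool $x\notin a$ was dropped, tier $m$ appeared in the maximum defining $U$ and was a subset of $S_m$. Hence
$$c_x>\theta f(x\mid S_m)\qquad(x\notin a).\tag{5}$$

Let $u:=(b\cap a)\cup\bigcup_{j\ge m}S_j$. All tools in $a\setminus u$ are confirmed. Since $\sum_{j\ge m}3^{-j}=\frac32\theta$, Lemma 1 and (4) give
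$$r(\hat a)\ge r(a)\ge r(u)\ge\left(1-\tfrac32\theta\right)f(u)-c(b\cap a).$$
Since $S_m\subseteq u$ and $b\setminus u=b\setminus a$, (1) and (5) give $f(u)\ge f(b)-c(b\setminus a)/\theta$. Because $(1-\frac32\theta)/\theta\ge1$, inequality (2) follows.

For (3), we may assume $b\neq\emptyset$. If $2c(b)>f(b)$, then $r(b)-r(\hat a)\le f(b)\le\sqrt{8f(b)c(b)}$. Otherwise, $z:=\sqrt{2c(b)/f(b)}\le1$, and $[z/3,z]$ contains some $\theta=3^{-m}$ with $m\ge1$. By (2),
$$r(b)-r(\hat a)\le\tfrac32\theta f(b)+c(b)/\theta .$$
The right side is convex in $\theta$ and equals $\sqrt{8f(b)c(b)}$ at both ends of the interval. □

**Proof of Proposition 3.** Let $f_k$ be the sample benefit function at date $T_k$. Define it on all bundles, although only its values on subsets of $X_{k-1}$ are observed and used. It is non-decreasing and submodular, so Proposition 2 applies to it. For all large $k$, $X_\infty$ is internally stable under $f_k$. Since $f_k\to f$ almost surely, $X_\infty$ is internally stable under $f$.

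Let $\delta:=\sup_k\max_a|f_k(a)-f(a)|$. By the Strong Law of Large Numbers, $\delta\to0$ almost surely as $T_1\to\infty$. Apply (3) to the first revision. At most $n$ later revisions change the bundle. Each of them raises sample profit, and so lowers $r$ by at most $2\delta$. Therefore,
$$r(a^*)-r(X_\infty)\le\sqrt{8(f(a^*)+\delta)c(a^*)}+2(n+1)\delta .$$
There are finitely many bundles, so for small enough $\delta$ this implies the same inequality with $\delta=0$. □

**Proof of Proposition 4.** The function $\theta$ is increasing and continuously differentiable, and
$$\theta(0)=s/2,\qquad\theta(1)\le1,\qquad\theta(t)\ge2st,\qquad\theta(t)\ge(1-t)\theta'(t).\tag{6}$$
Let $S(t)$ be the set retained by date $t$, and $S^{-x}(t)$ the same set when $x$ is left out of the process. Put
$$F(t):=E[f(S(t))],\qquad m_x(t):=f(x\mid S^{-x}(t)),\qquad M(t):=\sum_{x\in b}E[m_x(t)].$$
The path $m_x$ is non-increasing and independent of $t_x$. Almost surely, $x$ is retained if and only if $c_x\le\theta(t_x)m_x(t_x)$.

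If $x\notin S(t)$, then $S(t)=S^{-x}(t)$. Moreover, either $t_x>t$, or $t_x\le t$ and
$$c_x>\theta(t_x)m_x(t_x)\ge2st_x\,m_x(t).$$
Given the other dates, and if $m_x(t)>0$, these two events have probabilities $1-t$ and at most $c_x/(2s\,m_x(t))$. Hence (1) gives
$$f(b)-F(t)\le\sum_{x\in b}E\big[\mathbf 1\{x\notin S(t)\}\,m_x(t)\big]\le(1-t)M(t)+\frac{c(b)}{2s}.$$
With $A:=f(b)-c(b)/(2s)$, this reads
$$F(t)+(1-t)M(t)\ge A.\tag{7}$$

The process $\theta(t)f(S(t))-c(S(t))$ starts at zero and grows at rate $\theta'(t)f(S(t))$ between reviews. At date $t_x$ it jumps by $\max\{\theta(t_x)m_x(t_x)-c_x,0\}$. Discard the jumps of tools outside $b$, bound the other jumps below by their first argument, and take expectations:
$$E[r(\hat a)]\ge(1-\theta(1))F(1)+\int_0^1\big[\theta'(t)F(t)+\theta(t)M(t)\big]dt-c(b).$$
By (6) and (7), $F(1)\ge A$ and the integrand is at least $\theta'(t)A$. Thus
$$E[r(\hat a)]\ge\left(1-\frac s2\right)A-c(b)\ge r(b)-\frac s2f(b)-\frac{c(b)}{2s}.\qquad\square$$

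In the lower bounds, every tool is either *cheap*, with cost $\epsilon$, or *dear*, with cost $\gamma>\epsilon$.

**Lemma 2.** *Fix $W$ and the value data. On such cost profiles, a deterministic tool-based rule can be reproduced by a sequence of questions "Is $x$ dear?" Each question, and the outcome $\hat a$, is determined by the preceding answers. No tool for which the answer is yes belongs to $\hat a$.*

*Proof.* At each step, list the pairs $(x,y)$ with $x$ a remaining tool, $y\in\{\epsilon,\gamma\}$ and $d_x(y)>0$. Sort them by decreasing deficit, then by the tie-breaking order of the tools, then by decreasing $y$. Go down the list, asking about the tool in each pair, until a pair with $c_x=y$ is reached. That tool is the one the rule drops. If there is no such pair, the rule drops nothing.

Since $d_x$ is non-decreasing, the first listed pair involving $x$ is $(x,\gamma)$. Hence a dear tool is dropped as soon as it is asked about. □

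**Proof of Proposition 5.** Take a rational $\gamma\in(0,\sqrt\kappa)$, a number $\epsilon\in(0,\gamma)$ with $\gamma^2+\epsilon\le\kappa$, and $q$ such that $\gamma q$ is an integer. Use the grid of Example 1. A bundle that lacks $i$ rows and contains $j$ columns has $f=q-i(1-j/q)$.

Answer yes to every question until either the rule stops or $\gamma q$ distinct tools of one kind have been asked about. In the second case, call that kind rows. In the first case, name the kinds so that $\hat a$ lacks at least as many rows as columns. Now let all columns, and the rows asked about so far, be dear. Let the other rows be cheap. This profile agrees with the answers given.

Let $a^*$ be the set of all rows, so that $f(a^*)=q$ and $c(a^*)\le(\gamma^2+\epsilon)q$. Every bundle $a$ satisfies
$$r(a^*)-r(a)\ge i(1-j/q)+\gamma(j-i).$$
The right side is affine in each of $i$ and $j$, and non-negative at the four corners of $[0,q]^2$. Hence $a^*$ is optimal.

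For the outcome, $q-r(\hat a)\ge i(1-j/q)+\gamma j$. If $\gamma q$ rows were revealed to be dear, then $i\ge\gamma q$, and this is at least $\gamma q$. If the rule stopped first, then $i\ge i':=q-j$, and it is at least
$$(i')^2/q+\gamma(q-i')\ge(\gamma-\gamma^2/4)q.$$
In both cases, the relative loss is at least $\gamma-\frac54\gamma^2-\epsilon$. Let $\epsilon\to0$ and then $\gamma\to\sqrt\kappa$. □

For Proposition 6, fix a positive integer $D$ and a prime $p>2D$. Let $X:=\{1,\dots,2D\}\times\mathbb F_p$. Each of the $p^D$ polynomials $P$ over $\mathbb F_p$ of degree less than $D$ defines a *team*
$$a_P:=\{(k,P(k)):k=1,\dots,2D\}.$$
The *distance* between two bundles is the size of their symmetric difference. Distinct teams share at most $D-1$ tools, so they are at distance at least $2D+2$. Say that a bundle is *near* a team if their distance is less than $D$. A bundle is near at most one team. Define
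$$\psi(d):=\frac{(\max\{D-d,0\})^2}{4D},\qquad\varphi(z):=\min\{z,2D\}-\psi(|z-2D|),$$
$$f(a):=\varphi(\#a)+\sum_P\psi\big(\#(a\,\triangle\,a_P)\big).$$
Thus $\varphi(z)$ equals $z$ for $z\le D$, equals $2D-(3D-z)^2/(4D)$ for $D\le z\le3D$, and equals $2D$ for $z\ge3D$.

**Lemma 3.** *The function $f$ is non-decreasing and submodular, with $f(\emptyset)=0$. If $a$ is near a team, lacks $i$ of its members and contains $j$ other tools, then*
$$f(a)=2D-i(1-j/D).\tag{8}$$

*Proof.* For integers $d\ge1$, put $\Delta(d):=\psi(d-1)-2\psi(d)+\psi(d+1)$, and put $\Delta(0):=1/(2D)$. Then $\Delta(d)$ equals $1/(2D)$ for $d<D$, equals $1/(4D)$ for $d=D$, and vanishes for $d>D$. In particular, $\Delta$ is non-increasing.

Take distinct $x,y\notin a$, let $z:=\#a+1$, and consider
$$f(a\cup\{x,y\})-f(a\cup\{x\})-f(a\cup\{y\})+f(a).$$
The term $\varphi$ contributes $-\Delta(|z-2D|)$. A team containing exactly one of $x,y$ contributes $-\Delta(d)\le0$, where $d$ is its distance from $a$. Any other team contributes $\Delta(d)$, where $d\ge|z-2D|$ is its distance from $a\cup\{x\}$. This is positive only if $d\le D$, which holds for at most one team. The sum is therefore non-positive, and $f$ is submodular.

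Clearly $f(\emptyset)=0$, and $f=2D$ on bundles of size at least $3D$. Thus $f(x\mid X\setminus\{x\})=0$ for all $x$, and submodularity implies that $f$ is non-decreasing. Finally, near a team,
$$2D-f(a)=\frac{(D+i-j)^2-(D-i-j)^2}{4D}=i(1-j/D).\qquad\square$$

Let $\gamma\in(0,1/3)$ be such that $\gamma D$ is an integer, and let $0<\epsilon\le\gamma(1-3\gamma)/2$. Given $P$ and a set $Y\subseteq a_P$ of size $2\gamma D$, let the tools in $a_P\setminus Y$ be cheap and all other tools dear. Put $g:=\gamma(1-\gamma)D$. Then
$$f(a_P)=2D,\qquad c(a_P)\le2D(\gamma^2+\epsilon)\le g.\tag{9}$$

**Lemma 4.** *The team $a_P$ is optimal. If $a$ is not near $a_P$, then $2D-r(a)\ge g$. If $a$ is near $a_P$, then $2D-r(a)\ge\min\{\#(a_P\setminus a),g\}$.*

*Proof.* Let $i:=\#(a_P\setminus a)$ and $j:=\#(a\setminus a_P)$, so that $c(a)\ge\gamma j$.

If $a$ is near no team, then $f(a)=\varphi(\#a)\le\varphi(2D+j)=2D-\psi(j)$. Hence $2D-r(a)\ge\psi(j)+\gamma j$. Over real $j\geq 0$, this is minimized at $j=(1-2\gamma)D$, where it equals $g$.

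Suppose that $a$ is near another team, lacking $i'$ of its members and containing $j'<D-i'$ other tools. That team has more than $D$ members outside $a_P$, so $j\ge D-i'$. By (8),
$$2D-r(a)\ge(i')^2/D+\gamma(D-i')\ge(\gamma-\gamma^2/4)D\ge g.$$
In both of these cases, (9) gives $r(a)\le r(a_P)$.

If $a$ is near $a_P$, then (8) gives
$$2D-r(a)\ge i(1-j/D)+\gamma D\,(j/D)\ge\min\{i,\gamma D\}.$$
It also gives $r(a_P)-r(a)\ge i(1-j/D)+\gamma(j-i)$. This is non-negative when $j\le D/2$, because $\gamma<1/2$. It is non-negative when $j>D/2$, because then $j>i$. □

**Proof of Proposition 6.** The bound is trivial for $\kappa\ge1/9$. Otherwise, take a rational $\gamma\in(0,\sqrt\kappa)$, and take $D$ and $\epsilon$ as above with $\gamma^2+\epsilon\le\kappa$. Draw $P$ uniformly, and then $Y$ uniformly. By (9) and Lemma 4, every realization is admissible in Definition 2. Fix the random draws of the rule and represent it as in Lemma 2.

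*Few questions rarely locate the team.* Let $B$ be the event that fewer than $D$ distinct members of $a_P$ are asked about and yet $\hat a$ is near $a_P$. The whole run is determined by the set of tools for which the answer is no. On $B$, this set has at most $D-1$ elements. There are at most $(2Dp+1)^{D-1}$ such sets, and each yields an outcome near at most one team. Hence
$$\Pr(B)\le\eta:=(2Dp+1)^{D-1}/p^D .$$

*Many questions remove dear members.* Condition on $P$. List the members of $a_P$ in the order in which they are first asked about, and append the rest in a fixed order. Answers about tools outside $a_P$ are always yes. Each entry of the list is therefore determined by the costs of the earlier entries. Since $Y$ is uniform, the costs along the list are distributed as draws without replacement.

Let $H$ be the number of dear tools among the first $D$ entries. It is hypergeometric, with mean $\gamma D\ge g$ and variance at most $D$. Thus
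$$E[\min\{H,g\}]\ge g-E|H-\gamma D|\ge g-\sqrt D.$$
If at least $D$ members of $a_P$ are asked about, Lemma 2 gives $\#(a_P\setminus\hat a)\ge H$.

*The loss.* By Lemma 4, $2D-r(\hat a)\ge\min\{H,g\}$ outside $B$, and $2D-r(\hat a)\ge0$ always. Since $g\le D$, (9) yields
$$\frac{E[r(a_P)-r(\hat a)]}{2D}\ge\frac{g-\sqrt D-\eta D}{2D}-\gamma^2-\epsilon=\frac\gamma2-\frac32\gamma^2-\frac1{2\sqrt D}-\frac\eta2-\epsilon.$$
This holds for each realization of the rule's random draws, and so on average over them. Hence some fixed $(P,Y)$ gives at least this expected loss. Let $p\to\infty$, so that $\eta\to0$. Then let $D\to\infty$, $\epsilon\to0$ and $\gamma\to\sqrt\kappa$. □

**Bounded recall.** Suppose the rule may take back up to $R$ tools on stopping, chosen with the information allowed in Definition 1. Lemma 2 still holds, except that $\hat a$ may contain up to $R$ tools revealed to be dear. In the last two proofs, the inequalities $i\ge\gamma q$ and $\#(a_P\setminus\hat a)\ge H$ then weaken by $R$. The bounds on relative loss fall by at most $R/q$ and $R/(2D)$, which vanish as $q$ and $D$ grow.

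## References

Amanatidis, G., Kleer, P. and Schäfer, G. (2019). Budget-feasible mechanism design for non-monotone submodular objectives: Offline and online. arXiv:1905.00848.

Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A. and Krause, A. (2014). Streaming submodular maximization: Massive data summarization on the fly. In: *Proceedings of KDD*.

Balcan, M.-F. and Harvey, N. (2011). Learning submodular functions. In: *Proceedings of STOC*.

Balkanski, E., Garimidi, P., Gkatzelis, V., Schoepflin, D. and Tan, X. (2022). Deterministic budget-feasible clock auctions. In: *Proceedings of SODA*.

Bodek, K. and Feldman, M. (2022). Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. arXiv:2204.03412.

Cui, S., Huang, H., Sun, Y. and Xue, C. (2026). Budget-feasible mechanisms for submodular welfare maximization in procurement auctions. arXiv:2605.00411.

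Deng, Y., Karbasi, A., Mirrokni, V., Paes Leme, R., Velegkas, G. and Zuo, S. (2024). Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513.

Dütting, P., Gkatzelis, V. and Roughgarden, T. (2017). The performance of deferred-acceptance auctions. *Mathematics of Operations Research* 42(4).

Feige, U., Mirrokni, V. and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40(4).

Feldman, Michal, Gkatzelis, V., Gravin, N. and Schoepflin, D. (2022). Bayesian and randomized clock auctions. In: *Proceedings of EC*.

Feldman, Moran (2021). Guess free maximization of submodular and linear sums. *Algorithmica* 83.

Francetich, A. (2014). Dynamic choice over menus. Working paper, Bocconi University.

Francetich, A. and Kreps, D. (2020). Choosing a good toolkit, I: Prior-free heuristics. *Journal of Economic Dynamics and Control* 111.

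Harshaw, C., Feldman, M., Ward, J. and Karbasi, A. (2019). Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In: *Proceedings of ICML*.

Jin, T., Yang, Y., Yang, R., Shi, J., Huang, K. and Xiao, X. (2021). Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *Proceedings of the VLDB Endowment* 14(10).

Kazemi, E., Minaee, S., Feldman, M. and Karbasi, A. (2021). Regularized submodular maximization at scale. In: *Proceedings of ICML*.

Milgrom, P. and Segal, I. (2020). Clock auctions and radio spectrum reallocation. *Journal of Political Economy* 128(1).

Nikolakaki, S., Ene, A. and Terzi, E. (2021). An efficient framework for balancing submodularity and cost. In: *Proceedings of KDD*. arXiv:2002.07782.

Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22(11).
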